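# UNIFORMLY EFFECTIVE PIVOT UPDATES FOR SEQUENCES OF DIAGONALLY MODIFIED H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia, De Simone, di Serafino and Morini precondition the matrices $A+\Delta_k$, with $\Delta_k$ diagonal and nonnegative, by choosing new pivots in a seed factorization $LDL^T$ of $A$ and rescaling the columns of $L$. We ask how good the best choice of pivots is for an arbitrary $\Delta_k$. If $A$ is a symmetric H-matrix with positive diagonal and the seed is exact, we prove that some choice gives condition number at most 9, whatever the dimension $n$, the ordering and $\Delta_k$. For an incomplete Cholesky seed obtained by dropping entries, the bound is 9 times the condition number that the seed achieves on $A$. For the same matrices and seeds, there are weights independent of $\Delta_k$ with which one sweep through $L$ achieves $O(\log^2 n)$ in place of 9. For Stieltjes matrices with exact seed, randomized algorithms compute these weights once in $O(nnz(L)\log^4 n)$ operations, and reach $9+\varepsilon$, for fixed $\varepsilon$, in $O(nnz(L)\log^6 n)$ operations per matrix. By contrast, the two updates proposed earlier give condition number at least $1/(32h)$ on a suitably shifted five-point Laplacian with mesh size $h$. No uniform bound holds if diagonal dominance is relaxed by any fixed factor greater than one.

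**Key words.** Sequences of linear systems, preconditioner updates, $LDL^T$ factorization, H-matrices, condition number.

**AMS subject classifications.** 65F08, 65F35, 65F50, 90C20.

## 1. Introduction.

We consider linear systems

$$(A+\Delta_k)x_k=b_k,\qquad k=0,1,\dots,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and each $\Delta_k$ is diagonal with nonnegative entries. Affine-scaling methods for bound-constrained problems generate such sequences, with entries of $\Delta_k$ of widely different sizes. Trust-region and regularization methods generate them with $\Delta_k=\alpha_kI$.

Given a seed preconditioner $B=LDL^T$ for $A$, Bellavia, De Simone, di Serafino and Morini [5] define the class $UFP(A,\Delta_k)$. It consists of the sequences

$$P_k=L_kD_kL_k^T,\qquad L_k=I+\mathit{off}(L)DD_k^{-1},\tag{1.2}$$

whose diagonal matrices $D_k$ satisfy

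(A.1) $D_k\succeq D+\Delta_k$;

(A.2) $\|D_k-D\|\le\sigma\|\Delta_k\|$, with $\sigma$ independent of $k$.

The form of $L_k$ is their condition (A.3). They also use an optional condition:

(A.4) $\|D_k-D-\Delta_k\|$ is bounded independently of $k$.

Only the $n$ pivots are free. In particular $\mathit{off}(L_kD_k)=\mathit{off}(LD)$, so the fill computed for $A$ is kept, although the true fill of $A+\Delta_k$ may be much smaller in magnitude.

The analysis in [5] shows that eigenvalues cluster when $\Delta_k$ is small or has large entries, with thresholds that depend on $A$ and $L$. Two members of the class are studied there: $P^1_k$, which extends [4], and $P^2_k$, which matches the diagonal of $A+\Delta_k$ when the seed is exact. Other updates of factorized preconditioners appear in [6, 7, 15]. To our knowledge, none of these works gives a condition number bound that is uniform in both $\Delta_k$ and the entries of $A$. Nearly linear time solvers for diagonally dominant systems [12, 17] do have uniform guarantees, but they build a new preconditioner for each matrix. Our results concern the reuse of one factorization, and do not improve the complexity of those solvers.

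In this paper we ask whether $n$ pivots are enough to absorb every diagonal modification. For H-matrices they are. Let $\kappa_0$ be the condition number that the seed achieves on $A$, so that $\kappa_0=1$ for an exact seed. For exact seeds and for incomplete Cholesky seeds obtained by dropping, we prove the following.

- There are pivots satisfying (A.1) that give condition number at most $9\kappa_0$. With $(9+\varepsilon)\kappa_0$, conditions (A.2) and (A.4) can be imposed too (Theorem 2.6).
- A weighted version of the recurrence defining $P_k^2$, with the same order of cost, gives $O(\log^2n)\,\kappa_0$. The weights are the same for all $\Delta_k$ (Theorem 3.3).
- For Stieltjes matrices with exact seed, both the weights and pivots giving $9+\varepsilon$ can be computed in time nearly linear in $nnz(L)$, without factorizing $A+\Delta_k$ (Theorem 3.4).

Some of our tools are classical. Matching the action of a matrix on a positive vector is the idea behind modified incomplete factorizations [3, 8]. The inequalities for parallel sums that we use go back to [2]. Our averaging procedure adapts techniques for packing semidefinite programs [1, 10]; related methods are used for diagonal preconditioning in [9]. The main new steps are a Hardy-type estimate for one test vector (Lemma 2.3), the fact that admissible pivots can be combined by harmonic means (Lemma 2.4), and an inequality for the fill in an arbitrary ordering (Lemma 3.2).

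Section 2 proves the uniform bound, and section 3 turns to computable updates. Section 4 shows by examples that $P^1_k$ and $P^2_k$ do not satisfy such a bound and that the hypothesis on $A$ cannot be relaxed to near dominance. Section 5 concludes.

### 1.1. Notations.

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Inequalities between vectors are entrywise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. The off-diagonal part of $L$ is $\mathit{off}(L)$, and $nnz(L)$ is its number of nonzeros, diagonal included. For SPD matrices, $\kappa(P,H)$ is the ratio of the extreme eigenvalues of $P^{-1}H$, and $\kappa_0=\kappa(B,A)$.

The comparison matrix $\hat A$ has entries $\hat a_{ii}=a_{ii}$ and $\hat a_{ij}=-|a_{ij}|$ for $i\ne j$. By *H-matrix* we mean a symmetric matrix with $\hat A$ positive definite. This includes Stieltjes matrices, for which $A=\hat A$, and strictly or irreducibly diagonally dominant matrices with positive diagonal. Note that

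$$x^TAx\ge |x|^T\hat A|x|.\tag{1.3}$$

We assume $n\ge2$. Constants in $O(\cdot)$ are absolute, except that they may depend on $\varepsilon$. Operation counts refer to exact arithmetic.

## 2. Existence of uniformly effective updates.

In sections 2 and 3, $A$ is an H-matrix and the seed is given by

$$d_j=a_{jj}-\sum_{i<j}l_{ji}^2d_i,\qquad l_{tj}d_j=\omega_{tj}\Big(a_{tj}-\sum_{i<j}l_{ti}l_{ji}d_i\Big)\quad(t>j),\tag{2.1}$$

with arbitrary $\omega_{tj}\in\{0,1\}$. The seed is exact if every $\omega_{tj}=1$. Set $p_{ij}=-l_{ji}$ for $j>i$ and $p_{ij}=0$ otherwise, and let

$$E=\{(i,j):p_{ij}\neq0\},\qquad \bar x_i=\sum_jp_{ij}x_j .$$

Thus $x^TBx=\sum_id_i(x_i-\bar x_i)^2$.

Let $\hat d_i$ and $\hat p_{ij}\ge0$ be the corresponding quantities for the exact factorization of $\hat A$. As in [14], induction on the columns gives

$$d_i\ge\hat d_i>0,\qquad d_i|p_{ij}|\le\hat d_i\hat p_{ij}.\tag{2.2}$$

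Indeed, by the induction hypothesis each term $|l_{ti}l_{ji}|d_i=(d_i|p_{it}|)(d_i|p_{ij}|)/d_i$ in (2.1) is at most its counterpart for $\hat A$, and the off-diagonal recurrence for $\hat A$ has no cancellation.

We drop the index $k$ and write $\Delta=diag(\delta)$ and $K=4\hat A+2\Delta$. For a vector $m\ge0$, let $P(m)$ be the matrix (1.2) with pivots $d_i+m_i$, and define

$$s_i=\frac{d_i}{d_i+m_i},\qquad c_i=\frac{d_im_i}{d_i+m_i},\qquad \mu_i=m_i-c_i=\frac{m_i^2}{d_i+m_i},\qquad W(m)=diag(\mu).$$

Direct expansion gives, for any SPD seed,

$$x^TP(m)x=\sum_i(d_i+m_i)(x_i-s_i\bar x_i)^2=\sum_i\Big(\sqrt{s_id_i}\,(x_i-\bar x_i)+\sqrt{\mu_i}\,x_i\Big)^2,\tag{2.3}$$

$$x^TP(m)x=x^TBx+\sum_i\big(m_ix_i^2-c_i\bar x_i^2\big).\tag{2.4}$$

From (2.3), $s_i\le1$ and $(a+b)^2\le3a^2+\frac32b^2$, we obtain

$$P(m)\preceq3B+\tfrac32W(m).\tag{2.5}$$

### 2.1. Admissible pivots.

We call $m\ge\delta$ *admissible* if $P(m)\succeq B+\Delta$. By (2.4), this means that

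$$\sum_i(m_i-\delta_i)x_i^2\ge\sum_ic_i\bar x_i^2\qquad\text{for all }x.\tag{2.6}$$

The first lemma reduces our problem to a bound on the diagonal matrix $W(m)$.

**LEMMA 2.1.** *If $m$ is admissible and $W(m)\preceq\gamma K$ with $\gamma\ge1$, then*

$$B+\Delta\preceq P(m)\preceq3B+\gamma(6A+3\Delta),\qquad \kappa(P(m),A+\Delta)\le(3+6\gamma)\kappa_0 .$$

*Proof.* Since $W(m)$ and $\Delta$ are diagonal, testing the hypothesis on $|x|$ and using (1.3) gives $W(m)\preceq\gamma(4A+2\Delta)$. The upper bound on $P(m)$ then follows from (2.5).

Let $\lambda_1A\preceq B\preceq\lambda_2A$ with the best constants. Since $b_{11}=a_{11}$, we have $\lambda_1\le1\le\lambda_2$. Hence $\lambda_1(A+\Delta)\preceq P(m)\preceq(3+6\gamma)\lambda_2(A+\Delta)$. □

Admissible vectors can be produced by one sweep through $L$. By *weights* we mean numbers $q_{ij}>0$, $(i,j)\in E$, with $\sum_jq_{ij}\le1$ for every $i$.

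**LEMMA 2.2.** *Let*

$$m_j=\delta_j+\sum_{i:(i,j)\in E}\frac{c_i\,p_{ij}^2}{q_{ij}},\qquad j=1,\dots,n,\tag{2.7}$$

*where the weights $q_{ij}$ may depend on $m_i$. Then $m$ is admissible. If the weights have a positive lower bound independent of $\Delta$, then (A.2) and (A.4) hold.*

*Proof.* The Cauchy–Schwarz inequality gives $\bar x_i^2\le\sum_jp_{ij}^2x_j^2/q_{ij}$. Multiplying by $c_i$ and summing gives (2.6). Condition (A.2) follows by induction from $c_i\le m_i$, and (A.4) follows from $c_i\le d_i$. □

In this notation, $P^1$ is $P(\delta)$, while $P^2$ is obtained by setting every $q_{ij}=1$ in (2.7). The latter violates the condition on $\sum_jq_{ij}$ as soon as a column of $L$ has two off-diagonal nonzeros.

Next we show that the inequality $W(m)\preceq K$ can be met on any one positive vector.

**LEMMA 2.3.** *For every $v>0$, one sweep (2.7) yields an admissible $m$ with $v^TW(m)v\le v^TKv$.*

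*Proof.* Put $\tilde v_i=\sum_j|p_{ij}|v_j$ and take $q_{ij}=|p_{ij}|v_j/\tilde v_i$. Multiplying (2.7) by $v_j^2$ and summing, we get $\sum_jm_jv_j^2=v^T\Delta v+\sum_ic_i\tilde v_i^2$. With $y_i=(\tilde v_i-v_i)_+$, it follows that

$$\sum_i\mu_iv_i^2=v^T\Delta v+\sum_ic_i(\tilde v_i^2-v_i^2)\le v^T\Delta v+\sum_ic_i(2v_iy_i+y_i^2).$$

Since $c_i^2=\mu_id_is_i$ and $c_i=d_i(1-s_i)$,

$$c_i(2v_iy_i+y_i^2)\le\tfrac12\mu_iv_i^2+2d_is_iy_i^2+d_i(1-s_i)y_i^2\le\tfrac12\mu_iv_i^2+2d_iy_i^2 .$$

Therefore $\sum_i\mu_iv_i^2\le2v^T\Delta v+4\sum_id_iy_i^2$. Finally, by (2.2),

$$\sum_id_iy_i^2=\sum_i\frac{\big(\sum_jd_i|p_{ij}|v_j-d_iv_i\big)_+^2}{d_i}\le\sum_i\frac{\big(\sum_j\hat d_i\hat p_{ij}v_j-\hat d_iv_i\big)_+^2}{\hat d_i}\le v^T\hat Av .\qquad\square$$

Different test vectors give different pivots. The following lemma lets us combine them.

**LEMMA 2.4.** *Let $m=\delta+z$ and $m'=\delta+z'$ be admissible, and let $0<\eta<1$. Define $m^+=\delta+z^+$ by*

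$$\frac1{z_i^+}=\frac{1-\eta}{z_i}+\frac{\eta}{z_i'},$$

*with $z_i^+=0$ if $z_iz_i'=0$. Then $m^+$ is admissible, $z^+\le z'/\eta$, and*

$$\mu^+\le(1-\eta)\mu+\eta\mu',\qquad \mu^+\le(1-\eta)^{-2}\mu .$$

*Proof.* We use the two identities

$$z_i^+t^2=\min\{(1-\eta)z_ia^2+\eta z_i'b^2:\ (1-\eta)a+\eta b=t\},\tag{2.8}$$

$$c_it^2=\min_\xi\{d_i(t-\xi)^2+\delta_i\xi^2+z_i\xi^2\}.\tag{2.9}$$

Given $x$, choose vectors $a,b$ that attain (2.8) entrywise for $t=x_i$. Then $(1-\eta)\bar a+\eta\bar b=\bar x$. Applying (2.6) to $m$ and to $m'$ gives

$$\sum_iz_i^+x_i^2\ge\sum_i\big[(1-\eta)c_i\bar a_i^2+\eta c_i'\bar b_i^2\big].$$

Let $\xi$ and $\xi'$ be the minimizers in (2.9) for $c_i\bar a_i^2$ and $c_i'\bar b_i^2$, and set $\xi^+=(1-\eta)\xi+\eta\xi'$. By convexity and (2.8), the $i$th bracket is at least

$$d_i(\bar x_i-\xi^+)^2+(\delta_i+z_i^+)(\xi^+)^2\ge c_i^+\bar x_i^2 .$$

So $m^+$ is admissible.

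The definition of $z^+$ gives $z^+\le z'/\eta$, $m^+\le(1-\eta)m+\eta m'$ and $m^+\le m/(1-\eta)$. The bounds on $\mu^+$ follow because $\mu_i$ is increasing and convex in $m_i$, and $\mu_i/m_i^2$ is decreasing. □

### 2.2. An averaging procedure.

We now pass from single test vectors to a matrix inequality. The next lemma is stated abstractly, since we use it twice.

**LEMMA 2.5.** *Let $u_1,\dots,u_N\in\mathbb R^n$ with $N\le n^2$, and set $Y(g)=\sum_eg_eu_eu_e^T$. Let $\gamma>0$, and let $\mathcal G$ be a nonempty set of nonnegative vectors with the following properties.*

*(i) For every matrix $Z$ with $n$ rows, some $g'\in\mathcal G$ satisfies $\sum_eg'_e\|Z^Tu_e\|^2\le\gamma\|Z\|_F^2$.*

*(ii) For all $g,g'\in\mathcal G$ and $0<\eta<1$, some $g^+\in\mathcal G$ satisfies $g^+\le(1-\eta)g+\eta g'$ and $g^+\le(1-\eta)^{-2}g$.*

*Then, for every $0<\varepsilon<1$, some $g\in\mathcal G$ satisfies $\|Y(g)\|\le(1+\varepsilon)\gamma$.*

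*If a point of $\mathcal G$ with $\|Y(g)\|\le n^{O(1)}\gamma$ is given, such a $g$ is found with probability at least $1-n^{-2}$ in $O(\log^2n)$ steps. Each step takes $O(\log^2n)$ products of a matrix $Y(g)$ with a vector, one use of (i) with $O(\log n)$ columns, and one use of (ii).*

*Proof.* Let $\beta=\varepsilon/32$, let $r$ be the least odd integer with $n^{1/r}\le1+\beta$, and let $\eta=\beta/r$. For the current $g$, write $Y=Y(g)$ and $F=\operatorname{tr}Y^r$. We may assume $F>0$.

Choose a matrix $\Omega$ such that multiplication by $\Omega^T$ preserves, within a factor $1+\beta$, the squared norms of the vectors $Y^{(r-1)/2}u_e$ and of the columns of $Y^{(r-1)/2}$. For the existence statement, take $\Omega=I$. For the algorithm, take a fresh scaled Gaussian matrix with $O(\log n)$ columns. By the Johnson–Lindenstrauss lemma [11], it fails with probability at most $n^{-c}$, for any prescribed constant $c$.

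Apply (i) to $Z=Y^{(r-1)/2}\Omega$. Together with Hölder's inequality, this gives

$$\operatorname{tr}\big(Y^{r-1}Y(g')\big)\le(1+\beta)^2\gamma\operatorname{tr}Y^{r-1}\le(1+\beta)^3\gamma F^{1-1/r}.\tag{2.10}$$

Take $g^+$ from (ii) as the next iterate, and set $g''=\min(g',4g)$ entrywise. Since $(1-\eta)^{-2}\le1+3\eta$, we have $g^+\le(1-\eta)g+\eta g''$. Moreover, $Y(g'')=Y^{1/2}TY^{1/2}$ for some $T$ with $0\preceq T\preceq4I$. Hence

$$Y(g^+)\preceq Y^{1/2}\big(I+\eta(T-I)\big)Y^{1/2}.$$

The Lieb–Thirring inequality [13] states that $\operatorname{tr}(Y^{1/2}XY^{1/2})^r\le\operatorname{tr}(Y^rX^r)$ for positive semidefinite $X$ and $Y$. For $0\le t\le4$ we have

$$(1+\eta(t-1))^r\le e^{\beta(t-1)}\le1+\beta(t-1)+9\beta^2 .$$

Also, $\operatorname{tr}(Y^rT)=\operatorname{tr}(Y^{r-1}Y(g''))\le\operatorname{tr}(Y^{r-1}Y(g'))$. Using (2.10), the new value of $F$ therefore satisfies

$$F^+\le F\Big(1-\beta+9\beta^2+\beta(1+\beta)^3\gamma F^{-1/r}\Big).$$

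Put $\rho=(1+\beta)^3\gamma/(1-10\beta)$. If $F^{1/r}\ge\rho$, then $F^+\le(1-\beta^2)F$. In every case $F^{1/r}$ grows by a factor of at most $1+3\beta$, because $g^+\le(1+3\eta)g$. Thus, from some step on,

$$\|Y\|\le F^{1/r}\le(1+3\beta)\rho\le\frac{\gamma}{1-16\beta}\le(1+\varepsilon)\gamma .$$

For the given starting point, $\log(F/\rho^r)\le O(r\log n)=O(\log^2n)$, which bounds the number of steps. □

### 2.3. The uniform bound.

**THEOREM 2.6.** *Let $A$ be an H-matrix and let $B$ be any seed (2.1). For every diagonal $\Delta\succeq0$ there is $m\ge\delta$ such that*

$$B+\Delta\preceq P(m)\preceq3B+6A+3\Delta,\qquad\kappa(P(m),A+\Delta)\le9\kappa_0 .$$

*In particular, $A+\Delta\preceq P(m)\preceq9A+3\Delta$ if the seed is exact.*

*Furthermore, for every $\varepsilon>0$ and every sequence $\{\Delta_k\}$, there is $\{P_k\}\in UFP(A,\Delta_k)$ satisfying (A.4) such that $\kappa(P_k,A+\Delta_k)\le(9+\varepsilon)\kappa_0$ for all $k$.*

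*Proof.* Let $0<\varepsilon<1$, and let $C$ be nonsingular with $CC^T\preceq K^{-1}$. We apply Lemma 2.5 with $u_i=C^Te_i$, taking for $\mathcal G$ the vectors $\mu$ of all admissible $m$. Then $Y(\mu)=C^TW(m)C$, and (ii) holds by Lemma 2.4.

To verify (i), let $Z\ne0$, and let $v_i=\|Z^Tu_i\|$ be the norm of the $i$th row of $X=CZ$. The off-diagonal entries of $K$ are nonpositive, so

$$v^TKv\le\operatorname{tr}(X^TKX)\le\|Z\|_F^2 .$$

Choose $t>0$ with $t^2\mathbf 1^TK\mathbf 1=\varepsilon^2\|Z\|_F^2$, and apply Lemma 2.3 to $v+t\mathbf 1$. The resulting $m$ satisfies $\sum_i\mu_iv_i^2\le(1+\varepsilon)^2\|Z\|_F^2$. So (i) holds with $\gamma=(1+\varepsilon)^2$, and Lemma 2.5 gives an admissible $m$ with

$$W(m)\preceq(1+\varepsilon)^3(CC^T)^{-1}.\tag{2.11}$$

Take $C=K^{-1/2}$ and let $\varepsilon\to0$. The vectors $\mu$ stay bounded, and hence so do the vectors $m$. Admissibility is a closed condition, so a limit point is admissible and satisfies $W(m)\preceq K$. The first assertion follows from Lemma 2.1.

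For the last assertion, let $m'$ be given by (2.7) with $q_{ij}=1/n$, and combine $m$ with $m'$ as in Lemma 2.4. Since $m^+-\delta\le(m'-\delta)/\eta$, the vector $m^+$ inherits (A.2) and (A.4) from $m'$. Since $W(m^+)\preceq(1-\eta)^{-2}K$, Lemma 2.1 gives the bound when $\eta$ is small enough. □

## 3. Two computable preconditioners.

The pivots in Theorem 2.6 result from an iteration that must be repeated for each $\Delta$. We first show that, at the price of a factor $O(\log^2 n)$, this work can be done once for the whole sequence.

Let $V=diag(\hat A^{-1}\mathbf 1)$, whose diagonal is positive because $\hat A^{-1}$ is entrywise nonnegative. Replace $A$, $\Delta$ and $diag(m)$ by $VAV$, $V\Delta V$ and $V\,diag(m)\,V$. Then $B$ and $P(m)$ undergo the same congruence, so neither the condition numbers nor the validity of (A.1)–(A.4) is affected. We may therefore assume in this section that $\hat A\mathbf 1\ge0$.

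The Schur complements of $\hat A$ are then diagonally dominant Stieltjes matrices. With (2.2), this gives

$$\sum_j|p_{ij}|\le\sum_j\hat p_{ij}\le1 .$$

### 3.1. An update computed in one sweep.

For fixed weights $q$, define

$$m_j=\delta_j+\sum_{i:(i,j)\in E}\frac{2c_i\,p_{ij}^2}{(1+s_i)|p_{ij}|+(1-s_i)q_{ij}},\qquad j=1,\dots,n.\tag{3.1}$$

This takes $O(nnz(L))$ operations. The quality of the weights is measured by

$$g_{ij}=\frac{d_ip_{ij}^2}{q_{ij}},\qquad G(q)=\sum_{(i,j)\in E}g_{ij}(e_i-e_j)(e_i-e_j)^T,\qquad\Gamma(q)=\max\{1,\lambda_{max}(\hat A^{-1}G(q))\}.$$

None of these quantities involves $\Delta$.

**LEMMA 3.1.** *For every $\Delta$, the vector (3.1) is admissible and $W(m)\preceq\Gamma(q)K$. Conditions (A.2) and (A.4) hold.*

*Proof.* Formula (3.1) is (2.7) with the weights $\frac{1+s_i}2|p_{ij}|+\frac{1-s_i}2q_{ij}\ge\frac12|p_{ij}|$. So Lemma 2.2 gives admissibility, (A.2) and (A.4).

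Denote the summand in (3.1) by $f_{ij}$, and put $o_i=2d_im_i/(2d_i+m_i)$. If $m_i>0$, then

$$\frac1{f_{ij}}=\frac1{o_i|p_{ij}|}+\frac1{2g_{ij}} .$$

Writing $x_j=x_i+(x_j-x_i)$ and using the Cauchy–Schwarz inequality, we obtain

$$f_{ij}x_j^2\le o_i|p_{ij}|x_i^2+2g_{ij}(x_j-x_i)^2 .$$

This is trivially true also when $m_i=0$. Summing over $E$ gives

$$\sum_i(m_i-o_i)x_i^2\le x^T\Delta x+2x^TG(q)x .$$

Since $m_i-o_i=m_i^2/(2d_i+m_i)\ge\mu_i/2$, we conclude that $W(m)\preceq2\Delta+4G(q)\preceq\Gamma(q)K$. □

It remains to find weights with small $\Gamma(q)$. For a matrix $X$ with rows $x_1,\dots,x_n$, let $\mathcal E(X)=\operatorname{tr}(X^T\hat AX)$. We have the two expressions

$$\mathcal E(X)=\sum_{i<j}|a_{ij}|\,\|x_i-x_j\|^2+\sum_i(\hat A\mathbf 1)_i\|x_i\|^2=\sum_i\hat d_i\Big\|x_i-\sum_j\hat p_{ij}x_j\Big\|^2 .\tag{3.2}$$

The Schur complement of $\hat A$ on the indices $i,\dots,n$, padded with zeros, is $\preceq\hat A$. Applying the first expression to this Schur complement gives

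$$\sum_j\hat d_i\hat p_{ij}\|x_i-x_j\|^2\le\mathcal E(X),\qquad i=1,\dots,n.\tag{3.3}$$

The next lemma shows that the norm in the last sum of (3.2) can be moved inside the sum over $j$ at a cost of $O(\log^2 n)$, for any ordering and any entries. It is similar in spirit to the localization theorem for electrical flows [16], although its statement and proof are different.

**LEMMA 3.2.** *For every $X$,*

$$\sum_id_i\Big(\sum_j|p_{ij}|\,\|x_i-x_j\|\Big)^2\le O(\log^2n)\,\mathcal E(X).$$

*Proof.* By (2.2), $\sqrt{d_i}\,|p_{ij}|\le\sqrt{\hat d_i}\,\hat p_{ij}$. So we may assume $A=\hat A=B$ and omit the hats. Write $\ell_{ij}=\|x_i-x_j\|$.

*Step 1: one scale.* For $\tau>0$, let $\pi_i$ be the sum of the $p_{ij}$ with $\ell_{ij}\ge\tau$. We claim that

$$\tau^2\sum_id_i\pi_i^2\le6\,\mathcal E(X).\tag{3.4}$$

Set $x_0=0$ and $p_{i0}=1-\sum_{j\ge1}p_{ij}\ge0$. The Gaussian kernel is positive semidefinite, so there are unit vectors $\phi_0,\dots,\phi_n$ with

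$$\langle\phi_i,\phi_j\rangle=\exp(-\|x_i-x_j\|^2/\tau^2).$$

They satisfy $\|\phi_i-\phi_j\|^2\le2\|x_i-x_j\|^2/\tau^2$. By the first expression in (3.2), the matrix $\Phi$ with rows $\phi_i-\phi_0$ has $\mathcal E(\Phi)\le2\mathcal E(X)/\tau^2$. By the second,

$$\mathcal E(\Phi)=\sum_id_i\Big\|\phi_i-\sum_{j\ge0}p_{ij}\phi_j\Big\|^2\ge\sum_id_i\Big(\sum_{j\ge0}p_{ij}\big(1-\langle\phi_i,\phi_j\rangle\big)\Big)^2\ge(1-e^{-1})^2\sum_id_i\pi_i^2,$$

where we took the inner product with $\phi_i$. This proves (3.4).

*Step 2: each row has few relevant scales.* Normalize so that $\mathcal E(X)=1$. Call $(i,j)\in E$ *negligible* if $p_{ij}\le n^{-2}$ or $\ell_{ij}^2\le1/(nd_i)$. For fixed $i$, the pairs of either kind satisfy $d_i(\sum p_{ij}\ell_{ij})^2\le1/n$. For the first kind, this follows from the Cauchy–Schwarz inequality and (3.3). For the second, it follows from $\sum_jp_{ij}\le1$. So the negligible pairs contribute $O(1)$ in total.

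By (3.3), every other pair satisfies

$$\frac1{nd_i}<\ell_{ij}^2\le\frac1{d_ip_{ij}}<\frac{n^2}{d_i}.$$

Assign it to the class $\tau\in\{2^t:t\in\mathbb Z\}$ with $\tau\le\ell_{ij}<2\tau$. For each $i$, only $O(\log n)$ classes occur. Moreover, a pair in class $\tau$ satisfies

$$\frac1{d_ip_{ij}}<n^3\ell_{ij}^2<4n^3\tau^2 .\tag{3.5}$$

*Step 3: each scale uses a narrow part of the spectrum.* Fix $\tau$, and set $\lambda_-=1/(256n^7\tau^2)$ and $\lambda_+=32/\tau^2$. Write $X=X^-+X^\tau+X^+$ by projecting the columns onto the eigenspaces of $A$ with eigenvalues below $\lambda_-$, in $[\lambda_-,\lambda_+]$, and above $\lambda_+$.

Let $(i,j)$ be in class $\tau$. Since $\|X^+\|_F^2\le1/\lambda_+$, we have $\|x_i^+-x_j^+\|\le\tau/4$.

To treat $X^-$, let $u=A^{-1}(e_i-e_j)$ and $R=u_i-u_j=u^TAu$. By (3.3), $d_ip_{ij}R^2\le R$. The vector $u$ is the potential of a unit current from $i$ to $j$ in the grounded network described by (3.2). By the maximum principle, all its entries and the ground value $0$ lie in $[u_j,u_i]$. Hence (3.5) gives

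$$\|u\|\le\sqrt n\,R\le4n^{7/2}\tau^2 .$$

Since $\|AX^-\|_F^2\le\lambda_-$, we get

$$\|x_i^--x_j^-\|=\|u^TAX^-\|\le4n^{7/2}\tau^2\sqrt{\lambda_-}=\tau/4 .$$

Consequently $\|x_i^\tau-x_j^\tau\|\ge\tau/2$.

*Step 4: summation.* Let $\pi_{i,\tau}$ be the sum of the $p_{ij}$ over the pairs $(i,j)$ in class $\tau$. Applying (3.4) to $X^\tau$ at scale $\tau/2$ gives $\tau^2\sum_id_i\pi_{i,\tau}^2\le24\,\mathcal E(X^\tau)$. Each eigenvalue of $A$ lies in $O(\log n)$ of the intervals $[\lambda_-,\lambda_+]$, so $\sum_\tau\mathcal E(X^\tau)=O(\log n)$. By Step 2 and the Cauchy–Schwarz inequality,

$$\sum_id_i\Big(\sum_\tau2\tau\pi_{i,\tau}\Big)^2\le O(\log n)\sum_\tau\tau^2\sum_id_i\pi_{i,\tau}^2=O(\log^2n).$$

Adding the negligible pairs completes the proof. □

**THEOREM 3.3.** *Let $A$ be an H-matrix, scaled so that $\hat A\mathbf 1\ge0$, and let $B$ be any seed (2.1). There are weights $q$, depending only on $A$ and $B$, with $\Gamma(q)=O(\log^2n)$. For every sequence $\{\Delta_k\}$, the preconditioners defined by (3.1) with these weights belong to $UFP(A,\Delta_k)$, satisfy (A.4), cost $O(nnz(L))$ operations each, and satisfy*

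$$\kappa(P_k,A+\Delta_k)\le(3+6\Gamma(q))\kappa_0=O(\log^2n)\,\kappa_0 .$$

*Proof.* By Lemmas 2.1 and 3.1, it suffices to find $q$. Choose $C$ with $CC^T=\hat A^{-1}$. We apply Lemma 2.5 with $u_{ij}=C^T(e_i-e_j)$ for $(i,j)\in E$, taking for $\mathcal G$ the vectors $(g_{ij})$ of all weights $q$. Then $\|Y(g)\|=\lambda_{max}(\hat A^{-1}G(q))$.

Property (ii) holds with $q^+=(1-\eta)q+\eta q'$, since $g^+$ is then a weighted harmonic mean of $g$ and $g'$.

For (i), let $X=CZ$, so that $\mathcal E(X)=\|Z\|_F^2$ and $\|Z^Tu_{ij}\|=\ell_{ij}=\|x_i-x_j\|$. Put $\ell_i=\sum_j|p_{ij}|\ell_{ij}$ and

$$q'_{ij}=|p_{ij}|\,\frac{\ell_{ij}+\ell_i}{2\ell_i},$$

with $q'_{ij}=|p_{ij}|$ if $\ell_i=0$. These are weights, and $\sum_jg'_{ij}\ell_{ij}^2\le2d_i\ell_i^2$. By Lemma 3.2, (i) holds with $\gamma=O(\log^2n)$. □

### 3.2. Computational cost.

For Stieltjes matrices with exact seed, the seed itself supplies everything that Lemma 2.5 needs.

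**THEOREM 3.4.** *Let $A=LDL^T$ be a Stieltjes matrix, and fix $\varepsilon>0$.*

*(a) Weights with $\Gamma(q)=O(\log^2n)$ can be computed in $O(nnz(L)\log^4n)$ operations.*

*(b) Given such weights and any diagonal $\Delta\succeq0$, a vector $m\ge\delta$ with $\kappa(P(m),A+\Delta)\le9+\varepsilon$ can be computed in $O(nnz(L)\log^6n)$ operations.*

*Both algorithms are randomized and succeed with probability at least $1-n^{-2}$.*

*Proof.* (a) The initial scaling takes one solve with $A$. In the proof of Theorem 3.3, take $C=L^{-T}D^{-1/2}$ and start from $q_{ij}=p_{ij}$. By (3.3), this starting point has $G(q)\preceq nA$. A product with $Y(g)$ costs $O(nnz(L))$, and a use of (i) or (ii) costs $O(nnz(L)\log n)$. The count follows from Lemma 2.5.

(b) It suffices to obtain $9+O(\varepsilon)$ for small $\varepsilon$. Compute the preconditioner (3.1) and write it as $R^TR$, where $R=D_k^{1/2}L_k^T$. Let $\theta=3+6\Gamma$, where $\Gamma=O(\log^2 n)$ is the known bound on $\Gamma(q)$. By Lemmas 2.1 and 3.1, the spectrum of $T=\frac14R^{-T}KR^{-1}$ lies in $[1/(2\theta),1]$.

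The coefficients of the series $t^{-1/2}=\sum_{j\ge0}\alpha_j(1-t)^j$ are positive and decreasing. So the sum $\psi$ of its first $J$ terms satisfies

$$0\le t^{-1/2}-\psi(t)\le(1-t)^Jt^{-1/2},\qquad0<t\le1 .$$

With $J=\lceil2\theta\log(1/\varepsilon)\rceil$, the matrix $C=\frac12R^{-1}\psi(T)$ therefore satisfies

$$(1-\varepsilon)^2K^{-1}\preceq CC^T\preceq K^{-1}.$$

A product with $C$ or $C^T$ costs $O(nnz(L)\log^2n)$.

Run the procedure in the proof of Theorem 2.6 with this $C$, starting from (3.1), for which $\|Y(\mu)\|\le\Gamma$. It uses $O(\log^4n)$ such products and $O(\log^2n)$ sweeps. By (2.11), the output satisfies $W(m)\preceq(1+\varepsilon)^3(1-\varepsilon)^{-2}K$, and Lemma 2.1 concludes the proof. □

## 4. Two examples.

We first show that $P^1$ and $P^2$ have no uniform bound, even for a scalar shift of the model problem.

**THEOREM 4.1.** *Let $A$ be the five-point Dirichlet Laplacian on the unit square, with mesh size $h$, diagonal entries 4, natural ordering and exact seed. Let $\lambda=\lambda_{min}(A)$ and $\Delta=\sqrt\lambda\,I$. Then both $P=P^1$ and $P=P^2$ satisfy $\kappa(P,A+\Delta)\ge1/(32h)$.*

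*Proof.* The pivot $d_i$ is the minimum of $x^TAx$ subject to $x_i=1$ and $x_j=0$ for $j>i$. The form $x^TAx$ is the sum of the squared differences along the grid edges, with zero boundary values. The edges from $i$ to its east and north neighbours contribute 2. The path from $i$ through its west neighbour to its northwest neighbour contributes at least $1/2$. Hence $d_i\ge5/2$. From $\sum_id_ip_{ij}^2=4-d_j$ we then get $\sum_ip_{ij}^2\le3/5$.

For $P^2$, we have $m_j\le\sqrt\lambda+\sum_ip_{ij}^2m_i$, so $m_j\le\frac52\sqrt\lambda$ by induction. The same bound is trivial for $P^1$. In both cases $\mu_j\le m_j^2/d_j\le\frac52\lambda$.

Let $x$ be a unit eigenvector of $A$ for $\lambda$. By (2.5), $x^TPx\le7\lambda$, whereas $x^T(A+\Delta)x\ge\sqrt\lambda$. On $e_1$, the two quadratic forms agree. Thus $\kappa(P,A+\Delta)\ge1/(7\sqrt\lambda)$, and the claim follows from $\lambda=8\sin^2(\pi h/2)\le2\pi^2h^2$. □

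In this example $A+\Delta$ itself has condition number $O(1/h)$. So $P^1$ and $P^2$ do not improve the order of the condition number, while other pivots in the same factorization reduce it to at most 9.

The second example shows that diagonal dominance is an exact threshold for Theorem 2.6.

**THEOREM 4.2.** *For $n\ge3$ and $\rho>0$, let $A$ be the symmetric matrix whose nonzero entries on and above the diagonal are*

$$a_{ii}=2\cos(\pi/n)+\rho,\qquad a_{i,i+1}=-1,\qquad a_{1n}=1 .$$

*Then $A$ is SPD and $\sum_{j\ne i}|a_{ij}|\le a_{ii}/\cos(\pi/n)$. With the exact seed and $\Delta=e_1e_1^T$, every $m\ge0$ gives*

$$\kappa(P(m),A+\Delta)\ge\frac1{4n^3\rho}.$$

*Proof.* The matrix $A_0=A-\rho I$ has eigenvalues $2\cos(\pi/n)-2\cos((2j+1)\pi/n)\ge0$. Its kernel contains the vectors

$$x_j=\sin\frac{(j-1)\pi}n,\qquad y_j=\cos\frac{(j-1)\pi}n,$$

both of squared norm $n/2$.

Suppose that $\alpha(A+\Delta)\preceq P(m)\preceq\beta(A+\Delta)$. Testing on $e_1$ and using $a_{11}\ge1$ gives $\beta\ge1/2$. Since $x_1=0$, (2.3) gives

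$$x^TW(m)x\le2x^TP(m)x+2x^TAx\le(\beta+1)\rho n\le3\beta\rho n .$$

As $x_j\ge2/n$ for $j\ge2$, it follows that $\sum_{j\ge2}\mu_j\le\frac34\beta\rho n^3$.

Let $y'=y+\xi e_1$ have first entry $s_1\bar y_1$. No $\bar y_i$ depends on $y_1$. So the first term of (2.3) vanishes for $y'$, and the others are the same as for $y$. Hence

$$y'^TP(m)y'\le2y^TAy+2\sum_{j\ge2}\mu_j\le\rho n+\tfrac32\beta\rho n^3\le2\beta\rho n^3 .$$

On the other hand, $A_0y=0$ and $y_1=1$, so

$$y'^T(A+\Delta)y'\ge2\cos(\pi/n)\,\xi^2+(1+\xi)^2\ge\tfrac12 .$$

Therefore $\beta/\alpha\ge1/(4n^3\rho)$. □

Given $\varepsilon>0$, fix $n$ with $1/\cos(\pi/n)\le1+\varepsilon$ and let $\rho\to0$. Then no uniform bound holds for SPD matrices with $\sum_{j\ne i}|a_{ij}|\le(1+\varepsilon)a_{ii}$, even with three nonzeros per row and $\Delta$ of rank one.

## 5. Conclusions.

For H-matrices, with an exact or dropping-based Cholesky seed, the updates of [5] can follow every nonnegative diagonal modification. A suitable choice of pivots loses at most a factor 9 with respect to the seed, and a single sweep with fixed weights loses at most $O(\log^2n)$. The earlier choices of pivots do not have this property, and for matrices that are only nearly diagonally dominant no choice need have it.

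We do not know whether the constant 9, or the order $\log^2n$ for one-sweep updates, is optimal. The nearly linear bounds for the randomized algorithms are proved only for Stieltjes matrices with exact seed. Their constants are large, and we have not tested the updates numerically.
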